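# Learning with the Smoothed Weighted Trace-norm: A Scalar Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foygel, Salakhutdinov, Shamir and Srebro showed that empirical risk minimization over a smoothed weighted trace-norm ball has excess error $O(l\sqrt{rn\log(n)/s})$, for every sampling distribution and every $l$-Lipschitz loss. Their proof rests on the matrix Bernstein inequality. We give a short proof that needs no random matrix theory: a scalar union bound over integer vectors is summed over level sets. The same estimates yield the guarantee for empirical weights.

## 1 Introduction

Trace-norm regularization can complete an $n\times n$ matrix from about $n\log n$ uniformly sampled entries, but it may need far more when the sampling is uneven. Salakhutdinov and Srebro [11] therefore proposed weighting rows and columns by their marginal probabilities. Foygel, Salakhutdinov, Shamir and Srebro [5] found that these weights should first be averaged with uniform ones. Their main theorem [5, Theorem 3] states that, after this smoothing, the rate for uniform sampling holds under every distribution, even for an unbounded loss. Later work uses their bound as a black box [6].

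The proof in [5] reduces the problem to the spectral norm of a random matrix. It then invokes the matrix Bernstein inequality [15], which is derived from Lieb's concavity theorem. That step contains the difficulty, and several substitutes for it are available:

- the Golden–Thompson inequality [10];
- Slepian–Fernique comparison of Gaussian processes [17];
- estimates for traces of high powers, by counting closed walks [12, 2] or by summation by parts and a trace inequality [16].

The trace method is the most elementary of these, and it also underlies the recent sharp bounds for independent entries [9].

In this paper we replace that step by the inequality $\cosh z\le e^{z^2/2}$ and a union bound. The idea is to apply the union bound to *ratios* of coordinates of a test vector, instead of their products. Summing over the level sets of the vector then turns the ratios back into products, exactly. Apart from elementary linear algebra and probability, we quote only symmetrization and contraction, which are also the starting point of [5]. We also obtain a short proof of the guarantee for empirical weights [5, Theorem 4], with a correction that is necessary for very small samples.

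Several of our steps are borrowed. The use of Rademacher complexity and rank-one matrices follows [14, 5]. Union bounds over discretized test vectors go back to Kahn and Szemerédi [7]; see also [4, 8]. Closest to our argument is the work of Bilu and Linial [3] on random signings, which uses random rounding and a union bound graded by support size. Summing over level sets of a squared vector comes from the proof of Cheeger's inequality [1]. To our knowledge, the use of ratios in Lemma 1 is new. The inequality it proves is, up to constants, a consequence of known matrix bounds.

**Setup and Notation.** Let $Y$ be an arbitrary $n\times m$ matrix, with $n\ge m$ and $n\ge2$. The sample $S=((i_t,j_t))_{t=1}^s$ consists of independent draws from a distribution $p$ on $[n]\times[m]$. The loss $\ell$ is $l$-Lipschitz in its first argument, and
$$L_p(X)=\sum_{ij}p(i,j)\,\ell(X_{ij},Y_{ij}),\qquad \hat L_S(X)=\frac1s\sum_{t=1}^s\ell(X_{i_tj_t},Y_{i_tj_t}).$$
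Throughout, we write $\epsilon=\sqrt{n\log(5n)/s}$.

Let $V$ be the disjoint union of the rows and the columns, so $|V|\le2n$. For $v\in V$, let $p_v$ be its marginal probability and $d_v$ the number of sample points in it. Put $u_v=1/n$ for a row and $u_v=1/m$ for a column. The smoothed true and empirical marginals are
$$\tilde p_v=\tfrac12(p_v+u_v),\qquad \check p_v=\tfrac12(d_v/s+u_v).$$
In particular,
$$p_v\le2\tilde p_v,\qquad 1\le2n\tilde p_v,\qquad \sum_v\tilde p_v=2.\tag{1}$$

For positive weights $w\in\mathbb R^V$, with row part $w^r$ and column part $w^c$, define
$$\|X\|_w=\big\|\mathrm{diag}(w^r)^{1/2}\,X\,\mathrm{diag}(w^c)^{1/2}\big\|_{\rm tr},\qquad \mathcal W_r[w]=\{X:\|X\|_w\le\sqrt r\}.$$
If $w\le\kappa w'$ coordinatewise, then $\|X\|_w\le\kappa\|X\|_{w'}$, because $\|AXB\|_{\rm tr}\le\|A\|_{\rm sp}\|X\|_{\rm tr}\|B\|_{\rm sp}$.

A *$w$-atom* is a matrix $(x_ix_j)_{ij}$, where $x\in\mathbb R^V$ and $\sum_vw_vx_v^2=2$. By the singular value decomposition of the weighted matrix, every $X$ is $\|X\|_w$ times a convex combination of $w$-atoms. A $\tilde p$-atom satisfies $\sum_{ij}p(i,j)|x_ix_j|\le\frac12\sum_vp_vx_v^2\le2$. It follows that
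$$|L_p(X)-L_p(X')|\le2l\,\|X-X'\|_{\tilde p}.\tag{2}$$

## 2 Learning with the Smoothed Weighting

In this section we prove the main theorem. Section 2.1 derives it from two scalar lemmas, which are proved in Section 2.2.

Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs, independent of $S$. We use symmetrization and contraction in the following form [13, Lemmas 26.2 and 26.9]. For any compact set of matrices $\mathcal X$ that does not depend on $S$,
$$\mathbf E\sup_{X\in\mathcal X}\big(L_p(X)-\hat L_S(X)\big)\le\frac{2l}{s}\,\mathbf E\sup_{X\in\mathcal X}\sum_{t=1}^s\sigma_tX_{i_tj_t}.\tag{3}$$

### 2.1 Guarantee for every sampling distribution

**Theorem 1** ([5, Theorem 3]). *Let $Y$, $p$, $s$ and the $l$-Lipschitz loss be arbitrary. If $\hat X_S$ is any minimizer of $\hat L_S$ over $\mathcal W_r[\tilde p]$, then*
$$\mathbf E\,L_p(\hat X_S)\le\inf_{X\in\mathcal W_r[\tilde p]}L_p(X)+35\,l\sqrt{\frac{rn\log(5n)}{s}}.$$

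*Proof.* Set $\lambda=\min\{\epsilon,1\}$ and $G=\{-2n,\dots,2n\}^V$. Lemmas 1 and 2 below, the latter with $\theta=1$, provide random variables $K,D\ge0$ with $\mathbf EK\le2\log(5n)$ and $\mathbf ED\le\log(5n)$. They satisfy $d_v\le2sp_v+D$ for all $v$ and, for all $y\in G$,
$$\sum_t\sigma_ty_{i_t}y_{j_t}\le\sum_v\Big(\frac{\lambda d_v}2+\frac K\lambda\Big)y_v^2\le M\sum_v\tilde p_vy_v^2,\tag{4}$$
where $M=2\lambda s+n\lambda D+2nK/\lambda$. The second inequality uses (1).

Fix $S$ and $\sigma$, and let $x$ define a $\tilde p$-atom. By (1), $|x_v|\le2\sqrt n\le2n$. Round the coordinates independently to neighboring integers, preserving their means. This gives a random $y\in G$ with $\mathbf Ey_iy_j=x_ix_j$ for each row $i$ and column $j$, and with $\mathbf Ey_v^2\le x_v^2+\frac14$. Averaging (4) over the rounding gives
$$\sum_t\sigma_tx_{i_t}x_{j_t}\le\tfrac52M.$$
By convexity, $\sum_t\sigma_tX_{i_tj_t}\le\frac52\sqrt r\,M$ on all of $\mathcal W_r[\tilde p]$. Moreover,
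$$\mathbf EM/s\le2\lambda+\lambda\epsilon^2+4\epsilon^2/\lambda\le7\max\{\epsilon,\epsilon^2\}.$$
Writing $\Delta=\sup_{X\in\mathcal W_r[\tilde p]}(L_p(X)-\hat L_S(X))$, we conclude from (3) that
$$\mathbf E\Delta\le35\,l\sqrt r\,\max\{\epsilon,\epsilon^2\}.\tag{5}$$

Let $X^*$ minimize $L_p$ over $\mathcal W_r[\tilde p]$. Then $L_p(\hat X_S)\le\hat L_S(X^*)+\Delta$, and taking expectations proves the theorem when $\epsilon\le1$. When $\epsilon>1$, inequality (2) already bounds the excess error by $4l\sqrt r$. ∎

The same proof covers any fixed weights $w\ge c\tilde p$, at the cost of a factor $1/c$, since $\mathcal W_r[w]\subseteq\mathcal W_{r/c^2}[\tilde p]$. This includes $w_v=\alpha p_v+(1-\alpha)u_v$ for every $\alpha\in(0,1)$. It also includes the unsmoothed weights whenever the marginals are at least a constant multiple of uniform.

### 2.2 Lemmas for Theorem 1

A direct union bound for $\sum_t\sigma_ty_{i_t}y_{j_t}$ involves the variance $\sum_ty_{i_t}^2y_{j_t}^2$, which is large if the sample pairs large coordinates with each other. The next proof replaces each product $y_{i_t}^2y_{j_t}^2$ by a maximum, so that only the counts $d_v$ matter.

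**Lemma 1.** *Fix $S$ and $\lambda>0$. There is a function $K\ge0$ of the signs, with $\mathbf E_\sigma K\le2\log(5n)$, such that for all $y\in G=\{-2n,\dots,2n\}^V$,*
$$\sum_t\sigma_ty_{i_t}y_{j_t}\le\sum_v\Big(\frac{\lambda d_v}2+\frac K\lambda\Big)y_v^2.$$

*Proof.* Let $|y|_0$ count the nonzero coordinates of $y$. With the convention $0/0=0$, define
$$\rho_t(y)=\frac{y_{i_t}y_{j_t}}{\min\{y_{i_t}^2,y_{j_t}^2\}},\qquad Z(y)=\sum_t\Big(\lambda\sigma_t\rho_t(y)-\frac{\lambda^2}2\rho_t(y)^2\Big).$$

*Union bound.* Since $\cosh z\le e^{z^2/2}$, we have $\mathbf E_\sigma e^{Z(y)}\le1$. Each coordinate has $4n$ possible nonzero values, so
$$F=\sum_{y\in G}(8n^2)^{-|y|_0}e^{Z(y)}\qquad\text{satisfies}\qquad\mathbf E_\sigma F\le\Big(1+\frac{4n}{8n^2}\Big)^{2n}\le e.$$
The term $y=0$ shows that $F\ge1$. Put $K=\log(8n^2F)$. By Jensen's inequality, $\mathbf E_\sigma K\le\log(8en^2)\le2\log(5n)$. No term of the sum exceeds $F$, so $Z(y)\le|y|_0\log(8n^2)+\log F$. Since $Z(0)=0$, this gives
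$$Z(y)\le K|y|_0\qquad\text{for all }y\in G.\tag{6}$$

*Sum over levels.* For $k=1,2,\dots$, obtain $y^{(k)}\in G$ from $y$ by setting to zero the coordinates with $y_v^2<k$. Then $\rho_t(y^{(k)})$ equals $\rho_t(y)$ for $k\le\min\{y_{i_t}^2,y_{j_t}^2\}$, and it vanishes for larger $k$. Hence
$$\sum_k\rho_t(y^{(k)})=y_{i_t}y_{j_t},\qquad\sum_k\rho_t(y^{(k)})^2\le\max\{y_{i_t}^2,y_{j_t}^2\},\qquad\sum_k|y^{(k)}|_0=\sum_vy_v^2.$$
Applying (6) to each $y^{(k)}$ and adding, we get
$$\lambda\sum_t\sigma_ty_{i_t}y_{j_t}\le\frac{\lambda^2}2\sum_t(y_{i_t}^2+y_{j_t}^2)+K\sum_vy_v^2=\sum_v\Big(\frac{\lambda^2d_v}2+K\Big)y_v^2.\qquad∎$$

The second lemma is the usual Chernoff bound for the counts.

**Lemma 2.** *For $0<\theta\le1$, there is a function $D\ge0$ of the sample, with $\mathbf ED\le\log(5n)$, such that $|d_v-sp_v|\le\theta sp_v+D/\theta$ for all $v$.*

*Proof.* The count $d_v$ is binomial. Thus $\mathbf Ee^{z(d_v-sp_v)}\le e^{sp_v(e^z-1-z)}\le e^{z^2sp_v}$ for $|z|\le1$. Take
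$$D=\log\Big(1+\sum_v\sum_{z=\pm\theta}e^{z(d_v-sp_v)-\theta^2sp_v}\Big).$$
Every exponent is at most $D$, and Jensen's inequality gives $\mathbf ED\le\log(1+4n)$. ∎

## 3 Learning with Empirical Weights

When $p$ is unknown, one regularizes with $\check p$ instead of $\tilde p$. We first give the guarantee for this estimator, and then explain its form for small samples.

### 3.1 Guarantee for the smoothed empirical marginals

**Theorem 2** (cf. [5, Theorem 4]). *Let $Y$, $p$, $s$ and the $l$-Lipschitz loss be arbitrary. If $\hat X_S$ is any minimizer of $\hat L_S$ over $\mathcal W_r[\check p]$, then*
$$\mathbf E\,L_p(\hat X_S)\le\inf_{X\in\mathcal W_r[\tilde p]}L_p(X)+65\,l\sqrt r\,\max\{\epsilon,\epsilon^2\}.$$
*In particular, the excess error is $O(l\sqrt{rn\log(n)/s})$ whenever $s=\Omega(n\log n)$.*

The proof is in Appendix A. As in [5], we shrink the comparison matrix until it lies in the empirical ball. We shrink the estimator by the same factor, which removes the need for a separate variance calculation or an exceptional event.

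### 3.2 Problems with small samples

Theorem 4 of [5] is stated with $\epsilon$ in place of $\max\{\epsilon,\epsilon^2\}$, and its proof sets aside the range $s<24n\log n$ as trivial. For an arbitrary minimizer, however, the term $\epsilon^2$ cannot be dropped.

**Example 1.** Take $m=n$, $r=1$, $Y=0$ and $\ell(x,y)=|x-y|$. Let $p$ be uniform on $k$ diagonal entries, where $\max\{3,\sqrt n\}\le k\le n$. Let $s=\lfloor(k-1)\log k\rfloor$, so that $\epsilon^2=\Theta(n/k)$.

Let $U$ be the number of these entries that the sample misses. Then $\mathbf EU=k(1-1/k)^s\ge1$. Since $1-2/k\le(1-1/k)^2$, we also have $\mathbf EU^2\le\mathbf EU+(\mathbf EU)^2$. By Cauchy–Schwarz, $\mathbf P(U>0)\ge\frac12$.

If $(i,i)$ is missed, its row and column both have empirical weight $1/(2n)$. The matrix with the single nonzero entry $X_{ii}=2n$ then lies in $\mathcal W_1[\check p]$, has zero training loss, and has $L_p(X)=2n/k$. Choosing such a minimizer whenever one exists gives expected excess error at least $n/k=\Theta(\epsilon^2)$. This is not $O(\epsilon)$ when $n/k\to\infty$.

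## 4 Discussion

We have proved the guarantee for the smoothed weighted trace-norm from scalar exponential moments, with no assumption on the distribution, the target matrix or the range of the loss. Inequality (4) also explains the form of the weights. Each row or column incurs a variance cost proportional to its count $d_v$, and a union-bound cost $K$ that is the same for all $v$. The marginal part of $\tilde p$ pays for the expected counts. The uniform part pays for the union bound and for the fluctuations of the counts. We have not revisited the remaining results of [5] on unsmoothed weights or on the transductive setting.

## A Proof of Theorem 2

Let $X^*$ and $\Delta$ be as in the proof of Theorem 1, and put
$$\kappa=\max_v\max\Big\{\frac{\tilde p_v}{\check p_v},\frac{\check p_v}{\tilde p_v}\Big\}=1+\max_v\frac{|d_v-sp_v|}{\min\{d_v,sp_v\}+su_v}.$$
Apply Lemma 2 with $\theta=\frac12\min\{\epsilon,1\}$. Since $sp_v\le\min\{d_v,sp_v\}+|d_v-sp_v|$ and $\theta\le\frac12$, it gives
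$$|d_v-sp_v|\le2\theta\min\{d_v,sp_v\}+2D/\theta.$$
Therefore $\kappa-1\le2\theta+2nD/(\theta s)$, and
$$\mathbf E(\kappa-1)\le2\theta+2\epsilon^2/\theta\le5\max\{\epsilon,\epsilon^2\}.\tag{7}$$

Let $X$ be either $\hat X_S$ or $X^*$. Then $X/\kappa$ lies in both $\mathcal W_r[\tilde p]$ and $\mathcal W_r[\check p]$, and $X-X/\kappa=(\kappa-1)X/\kappa$. Apply (2) to $p$ and also to the empirical distribution of $S$, whose smoothed marginals are $\check p$. This shows that replacing $X$ by $X/\kappa$ changes each of $L_p$ and $\hat L_S$ by at most $\eta=2l\sqrt r(\kappa-1)$. Consequently,
$$\begin{aligned}
L_p(\hat X_S)&\le L_p(\hat X_S/\kappa)+\eta\le\hat L_S(\hat X_S/\kappa)+\Delta+\eta\le\hat L_S(\hat X_S)+\Delta+2\eta\\
&\le\hat L_S(X^*/\kappa)+\Delta+2\eta\le\hat L_S(X^*)+\Delta+3\eta.
\end{aligned}$$
Taking expectations and using (5) and (7) bounds the excess error by $(35+30)\,l\sqrt r\max\{\epsilon,\epsilon^2\}$. ∎
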